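# Nearly tight bounds on the duality gap of the k-level uncapacitated facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of the metric $k$-level uncapacitated facility location problem consists of clients and $k$ sets of facility sites in a metric space. We pay to open facilities, and each client pays the length of a route through open facilities of levels $1,\dots,k$. Aardal, Chudak, & Shmoys proved that the integer optimum is at most 3 times the optimum of their path relaxation. They asked for the worst-case ratio between the two, the duality gap.

We show that the gap is at least the root $\gamma_k$ of $\gamma=3-\frac2k(1-e^{-\gamma})$, and so exceeds $3-2/k$. Conversely, a randomized rounding algorithm bounds the gap by $3-\Omega(1/(k\log k))$. If the opening cost of a facility depends only on its level, then the gap is $3-\Theta(1/k)$, and for $k=2$ it is exactly $\gamma_2=2.1200\ldots$. For arbitrary opening costs and each fixed $k$, the infimum of the factors on the fractional service cost that can be attained with a bounded factor on the fractional opening cost is exactly $3-2/k$.

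## 1 Introduction

Many distribution systems have several tiers. A customer is supplied by a local depot, which is supplied by a regional one, and so on up to a plant. In the $k$-level uncapacitated facility location problem we design such a system. We open facilities on each of $k$ levels and route every client through one open facility per level, minimizing the opening costs plus the total length of the routes. We consider only metric distances.

Following the work of Shmoys, Tardos, & Aardal [12] on one and two levels, Aardal, Chudak, & Shmoys [1] obtained a 3-approximation algorithm for all $k$. It rounds a linear program with one variable for each client and each path of facilities. They asked how large the duality gap of this relaxation is, and whether the more refined rounding of Chudak & Shmoys [6] carries over to several levels.

For $k=1$ the gap is now known. Guha & Khuller [7] showed that it is at least $1.463\ldots$, the root of $\gamma=1+2e^{-\gamma}$. A matching upper bound follows from a recent $k$-median algorithm of OpenAI; see Hajiaghayi, Mahdian, & Mirrokni [8].

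For $k\ge2$, progress has come from other methods. Ageev, Ye, & Zhang [2] gave a combinatorial 3.27-approximation algorithm, and Zhang [13] gave a 1.77-approximation algorithm for $k=2$. Byrka & Rybicki [5] introduced a stronger relaxation, whose size is exponential in $k$. With it, Byrka, Li, & Rybicki [4] obtained guarantees of 1.97, 2.09, and 2.47 for $k=3$, $4$, and $10$. Krishnaswamy & Sviridenko [10] proved hardness of approximation with factor 1.539 for $k=2$ and 1.61 for general $k$. We know of no published lower bound on the duality gap above these last two values, and no upper bound below 3 for general $k$.

We prove that the gap is at least $\gamma_k$, the unique root of

$$\gamma=3-\frac2k\,(1-e^{-\gamma}).$$

Here $\gamma_1$ is the constant of Guha & Khuller, while $\gamma_2\approx2.120$, $\gamma_3\approx2.394$, $\gamma_4\approx2.539$, and $\gamma_{10}\approx2.812$. Hence no constant smaller than 3 bounds the gap for all $k$, and the guarantees of [4, 13] quoted above cannot be obtained from the path relaxation. The reason is simple to state. The algorithm of [1] pays three times for each of the $k$ legs of a fractional route. In our instances, almost every client must pay three times for all legs but one.

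We then show that one leg can always be saved. This yields the upper bound $3-\Omega(1/(k\log k))$, by an algorithm that runs in polynomial time even when $k$ is part of the input. If opening costs depend only on the level, the logarithm disappears. Under the same assumption, a rounding in the style of Chudak & Shmoys shows that the gap for $k=2$ is exactly $\gamma_2$. We do not determine the exact gap for $k\ge3$, or for $k=2$ with arbitrary opening costs.

## 2 The k-level problem and its relaxation

We are given a set $D$ of clients and disjoint sets $F^1,\dots,F^k$ of sites. Opening site $i$ costs $f_i>0$. The distances $d(\cdot,\cdot)$ among clients and sites are nonnegative and symmetric, and obey the triangle inequality. We number the levels starting from the clients, which reverses the convention of [1].

A *path* is a sequence $p=(p_1,\dots,p_k)$ with $p_l\in F^l$. Its service cost for client $j$ is

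$$c_{pj}=d(j,p_1)+d(p_1,p_2)+\dots+d(p_{k-1},p_k).$$

A solution opens a set of sites and assigns each client to a path of open sites. Let $z_{IP}$ be the least total cost of a solution. The relaxation of [1] is

$$z_{LP}=\min\ \sum_i f_iy_i+\sum_{j\in D}\sum_p c_{pj}x_{pj}\tag{1}$$

subject to

$$\sum_p x_{pj}=1,\qquad\text{for each } j\in D,\tag{2}$$

$$\sum_{p\ni i}x_{pj}\le y_i,\qquad\text{for each } j\in D\text{ and each site } i,\tag{3}$$

and $x,y\ge0$. For an optimal solution, we write $\bar F$ and $\bar C$ for the two sums in (1). If $x_{pj}>0$, we call $p$ a *path of $j$*.

The *duality gap* $g_k$ is the supremum of $z_{IP}/z_{LP}$ over all $k$-level instances. An instance is *level-uniform* if sites on the same level have the same opening cost, and $g_k^{=}$ denotes the supremum over such instances. We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$.

We need the following facts from [1, Section 2]. The numbers $v_j$ come from an optimal dual solution.

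**Lemma 1** *In polynomial time, one can find an optimal solution $(x,y)$ with polynomially many positive variables, and numbers $v_j$, such that $\sum_j v_j=z_{LP}$ and $c_{pj}\le v_j$ for every path $p$ of $j$.*

## 3 The lower bound

Our instances use the covering instance of Guha & Khuller [7] at the top level. Between consecutive levels they use the incidence between $s$-sets and $(s+1)$-sets that Zosin & Khuller [14] used for directed Steiner trees. What is new is the way these pieces are combined, which prevents the metric from creating shortcuts.

**Description of the instances.** Fix $k$, a number $\varphi>0$, and integers $m,s\ge2$. Let $n=s^2$, and let $\mathcal T$ be the family of $m$-subsets of $[m^2]$. Clients and sites are records with several fields.

There is one client for each tuple $(T,t_2,\dots,t_k)$ with $T\in\mathcal T$ and $t_h\in[n]$. We regard the clients as level 0. For $1\le l\le k$, there is one site on level $l$ for each choice of the following fields:

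- an element $w\in[m^2]$;
- if $l<k$, a set $T\in\mathcal T$ that contains $w$;
- for each $h=2,\dots,k$, a set $X_h\subseteq[n]$, of size $s$ if $h\le l$ and of size $s+1$ if $h>l$;
- for each $h=l+2,\dots,k$, an element $t_h\in X_h$.

We define a graph whose edges join consecutive levels. The edges between levels $l-1$ and $l$ form *layer* $l$.

- A client $j$ and a site $i\in F^1$ are adjacent if they agree on all common fields, $w(i)\in T(j)$, and $t_h(j)\in X_h(i)$ for every $h$.
- For $l\ge2$, sites $i\in F^{l-1}$ and $i'\in F^l$ are adjacent if they agree on all common fields other than $X_l$, and $X_l(i')\subset X_l(i)$.

Let $d$ be the shortest-path distance with unit edge lengths, truncated at $3k$. Every path then has service cost at least $k$.

For $l<k$, let $n_l=|\mathcal T|\,n^{k-l}$, the number of tuples $(T,t_{l+1},\dots,t_k)$. A site on level $l<k$ costs $|D|\sqrt s/n_l$, and a site on level $k$ costs $\varphi|D|/m$. The instance is thus level-uniform.

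**Lemma 2** *For fixed $k$, $\varphi$, and $m$, we have $z_{LP}\le(k+\varphi+o(1))|D|$ as $s\to\infty$.*

*Proof:* Let client $j=(T,t_2,\dots,t_k)$ choose, uniformly and independently, an element $w\in T$ and an $s$-subset $A_h$ of $[n]\setminus\{t_h\}$ for each $h$. On level $l$ it uses the site with element $w$, with $X_h=A_h$ for $h\le l$, with $X_h=A_h\cup\{t_h\}$ for $h>l$, and with the remaining fields copied from $j$. These sites form a path of service cost $k$. Let $x_{\cdot j}$ be its distribution.

Given $j$, any one site of the path determines all the random choices. So (3) holds if we give every $y_i$ the value $\pi=m^{-1}\binom{n-1}{s}^{-(k-1)}$. Put $\xi=s/(s-1)$. Then $\binom ns=\xi\binom{n-1}s$ and $\binom n{s+1}=\frac n{s+1}\binom{n-1}s$, and counting records gives

$$\pi|F^k|=m\,\xi^{k-1},\qquad \pi|F^l|=\frac{\xi^{l-1}\,n_l}{s+1}\quad(l<k).$$

The fractional opening cost is therefore at most $\xi^{k}\left(\varphi+k/\sqrt s\right)|D|$. ■

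The next lemma describes all short routes.

**Lemma 3** *Let $j$ be a client and $p$ any path.*

*(a) If $c_{pj}<3k$, then $w(p_k)\in T(j)$.*

*(b) If $c_{pj}<3k-2$, then there is an $h\in\{2,\dots,k\}$ such that $p_{h-1}$ agrees with $j$ on $T,t_{h+1},\dots,t_k$, and*

$$t_h(j)\in X_h(p_{h-1}),\qquad X_h(p_k)\subset X_h(p_{h-1}).$$

*Proof:* Since $c_{pj}<3k$, the graph contains a walk of length $c_{pj}$ that starts at $j$, visits $p_1,\dots,p_k$ in order, and ends at $p_k$.

(a) Let $j'$ be the last client on the walk. Edges between sites preserve $w$, so $w(p_k)\in T(j')$. All vertices below level $k$ have the field $T$, and edges between them preserve it. If $T(j')\ne T(j)$, the walk must therefore reach level $k$ before it visits $j'$ for the last time. It then goes from level 0 to level $k$, back to level 0, and up to level $k$ again. Its length is at least $3k$, a contradiction.

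(b) The walk crosses each layer an odd number of times. Its length is less than $3k-2$, so two layers $g<h$ are each crossed exactly once. These crossings cut the walk into three parts. The first lies on levels below $g$, the second on levels $g,\dots,h-1$, and the third on levels $h$ and above. The second part contains $p_{h-1}$.

Every vertex of the first two parts has the fields $T,t_{h+1},\dots,t_k$, so $p_{h-1}$ agrees with $j$ on them.

The first part lies on levels at most $h-2$, so all its vertices have the field $t_h$, with value $t_h(j)$. Hence the first vertex of the second part has $t_h(j)\in X_h$. For $g=1$, this is the adjacency rule. For $g\ge2$, the preceding site has $t_h\in X_h$, and layer $g$ preserves $X_h$.

The second and third parts contain no client and no edge of layer $h$, so $X_h$ is constant on each of them. The edge that joins them gives the stated inclusion. ■

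**Theorem 4** *Let $k\ge1$.*

*(a) We have $g_k\ge g_k^{=}\ge\gamma_k>3-2/k$.*

*(b) For all $K\ge0$ and $0\le\rho<3-2/k$, there is a level-uniform instance in which $z_{IP}>K\bar F+\rho\,\bar C$ for every optimal fractional solution.*

*Proof:* Fix $\varphi,\eta>0$. We show that, if first $m$ and then $s$ are chosen large enough,

$$z_{IP}\ge\Big(3k-2+\min_{\alpha\ge0}\,(\alpha\varphi+2e^{-\alpha})-\eta\Big)|D|.\tag{4}$$

The right-hand side is less than $3k|D|$, so we need only consider solutions of cost at most $3k|D|$. Let $O_l$ be the set of open sites on level $l$ in such a solution. Then $|O_k|=\alpha m$ with $\alpha\le3k/\varphi$, and $|O_l|\le3k\,n_l/\sqrt s$ for $l<k$.

The fraction of clients whose set $T$ contains no element $w(i)$, $i\in O_k$, is at least $(1-\alpha/(m-1))^m$ for large $m$. This tends to $e^{-\alpha}$, uniformly for $\alpha\le3k/\varphi$. By Lemma 3(a), each of these clients pays at least $3k$.

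Next we count the clients that pay less than $3k-2$. Fix the index $h$ in Lemma 3(b). There are two possibilities.

- The element $t_h(j)$ lies in $X_h(p_k)$. This accounts for a fraction at most $|O_k|\,s/n$ of the clients.
- It is the only element of $X_h(p_{h-1})\setminus X_h(p_k)$. Then the pair $(p_{h-1},p_k)$ determines the fields $T,t_h,\dots,t_k$ of $j$. This accounts for a fraction at most $|O_{h-1}||O_k|/n_{h-1}$.

Summing over $h$, the fraction is at most $k|O_k|(1/s+3k/\sqrt s)$, which tends to 0 as $s\to\infty$ with $m$ fixed. Adding the cost $\alpha\varphi|D|$ of $O_k$, we obtain (4).

For (a), take $\varphi=2e^{-\gamma_k}$. The minimum in (4) is attained at $\alpha=\gamma_k$. Since $3k-2+2e^{-\gamma_k}=k\gamma_k$, we get $z_{IP}\ge(\gamma_k(k+\varphi)-\eta)|D|$. Now apply Lemma 2 and let $\eta\to0$.

For (b), take $s$ so large that $z_{LP}\le(k+\varphi+\eta)|D|$. Since $\bar C\ge k|D|$, we have $\bar F\le(\varphi+\eta)|D|$. By (4), $z_{IP}\ge(3k-2-\eta)|D|$. The claim follows for small $\varphi$ and $\eta$. ■

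## 4 The algorithm

We give two rounding procedures. The first improves the factor 3 on $\bar F$, and the second improves it on $\bar C$. Throughout, $(x,y)$ and $v$ are as in Lemma 1, and $f(p)$ is the total opening cost of a sequence $p$ of sites. Let

$$M_j(r)=\sum_{i:\,d(i,j)\le r}f_iy_i$$

be the fractional opening cost within distance $r$ of client $j$.

Both procedures end with a version of the clustering step of [1]. Suppose that some sites are already open. A *$\theta$-plan* for client $j$ consists of a radius $r_j\ge0$ and a random path whose unopened sites have expected cost at most $\theta M_j(r_j)$. The path need not stay within distance $r_j$ of $j$. Let $s_j$ be its expected service cost for $j$, and call $2r_j+s_j$ the *value* of the plan.

**Lemma 5** *Given a $\theta$-plan for each client, we can open further sites of expected cost at most $\theta\bar F$, so that the expected service cost of each client is at most the value of its plan.*

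*Proof:* Let $B_j$ be the set of sites within distance $r_j$ of $j$. Scan the clients in nondecreasing order of $r_j+s_j$, and make $j$ a center if $B_j$ is disjoint from the sets of all earlier centers. Each center draws its path and opens it. By disjointness, the expected cost is at most $\theta\bar F$.

If $j$ is not a center, then $B_j$ meets $B_{j'}$ for an earlier center $j'$. The path of $j'$ serves $j$ at expected cost at most $r_j+r_{j'}+s_{j'}\le2r_j+s_j$. ■

**Saving on the opening cost.** We refer to the first procedure as *Two Radii*. As in [12], it takes radii at random quantiles of the service cost. It also takes into account how the opening cost is distributed among the paths.

Fix a client $j$. Lay its paths along $(0,1]$ in nondecreasing order of $c_{pj}$, giving $p$ an interval of length $x_{pj}$. Let $c(t)$ be the service cost of the path at position $t$. Let $q(t)$ be a path of least opening cost among those at positions up to $t$, so that $c_{q(t),j}\le c(t)$. The function

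$$\Phi(t)=\int_0^t f(q(u))\,du$$

is increasing and concave, and (3) gives $\Phi(t)\le M_j(c(t))$.

Put $W=\Phi(2/3)$, and define $\mu$ by $\Phi(1/3)=(1-\mu)W$. If $\mu<1/5$, define $\alpha$ by $\Phi(\alpha)=\mu W$. In that case $\alpha<1/6$, because $\Phi(1/6)\ge\Phi(1/3)/2>2W/5$. Client $j$ has two plans. Each uses the path $q(t)$, with $t$ uniform in the set shown.

| Case | Plan | Radius | Range of $t$ |
|---|---|---|---|
| $\mu\ge1/5$ | I | $c(1/3)$ | $(0,1/3]$ |
| | II | $c(2/3)$ | $(0,1/3]$ |
| $\mu<1/5$ | I | $c(\alpha)$ | $(1/2,2/3]$ |
| | II | $c(2/3)$ | $(0,\alpha]\cup(1/3+\alpha,1/2]$ |

One fair coin decides whether all clients use plan I or all use plan II. We then apply Lemma 5.

**Lemma 6** *The expected cost of* Two Radii *is at most $2.7\,\bar F+3\,\bar C$.*

*Proof:* We first check that plan I is a 3-plan and plan II is a $\frac{12}5$-plan. If $\mu\ge1/5$, both have expected opening cost $3\Phi(1/3)\le\frac{12}5W$, as required. If $\mu<1/5$, concavity bounds the expected opening cost of plan I by

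$$6\big(\Phi(2/3)-\Phi(1/2)\big)\le3\mu W=3\Phi(\alpha).$$

That of plan II is at most $6(\mu W+\mu W)\le\frac{12}5W$. So the expected opening cost of the procedure is at most $\frac12(3+\frac{12}5)\bar F=2.7\bar F$.

Put $\alpha=1/3$ in the case $\mu\ge1/5$. In both cases, the average value of the two plans is at most

$$c(\alpha)+c(2/3)+3\int_0^\alpha c(t)\,dt+3\int_{\alpha+1/3}^{2/3}c(t)\,dt.$$

Since $c$ is nondecreasing, $c(\alpha)\le3\int_\alpha^{\alpha+1/3}c$ and $c(2/3)\le3\int_{2/3}^1c$. The average is therefore at most $3\int_0^1c=3\sum_pc_{pj}x_{pj}$. ■

**Saving one leg.** We refer to the second procedure as *Random Tail*. It opens the upper parts of some paths at random. A client reaches such a part by going to one of its sites and then walking back along it, as in the path reduction of Ageev, Ye, & Zhang [2]. The lower parts come from Lemma 5. The leg that joins the two parts is then paid for essentially once.

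The procedure has a fixed rational parameter $0<\delta\le1/4$. Put $\kappa=\lceil4\ln(1/\delta)\rceil$.

For a path $p$ of client $j$, let $L_l$ be the length of the route $j,p_1,\dots,p_l$, with $L_0=0$, and let $a_l=L_l-L_{l-1}$. Let $G_p(r)$ be the total cost of the sites $p_l$ with $L_l\le r$. We call $p$ *affordable at level $l$* if

$$G_p(r)\le\delta^{-2}M_j(r)\quad\text{for some } r\in[L_{l-1},\,L_{l-1}+\delta a_l].\tag{5}$$

All these notions depend on both $p$ and $j$. The procedure has four steps.

1. Choose $l\in[k]$ uniformly. The *tail* of a path $p$ is $(p_l,\dots,p_k)$. We consider only tails of paths of clients.
2. For each tail $\tau$, let $b$ be the integer power of 2 with $f(\tau)\le b<2f(\tau)$. The *tickets* of $\tau$ are the pairs $(i,b)$ with $i\in\tau$ and $f_i\ge f(\tau)/(2k)$.
3. Draw each distinct ticket $(i,b)$ independently with probability $\min\{1,\kappa f_iy_i/b\}$. If it is drawn, open a shortest tail among those that have this ticket.
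4. Give each client the plan of least value among those described next, and apply Lemma 5 with $\theta=\delta^{-2}$.

One plan is always available to client $j$. It has radius $v_j$ and uses a path of $j$ with least opening cost. By (3), this cost is at most $M_j(v_j)$. The value of the plan is at most $3v_j$.

Say that a path $p$ of $j$ is *hit* if some ticket $(i,b)$ of its tail is drawn. The tail $\sigma$ opened for that ticket contains $i$, and has length at most $c_{pj}-L_l$. Consider the path formed by $p_1,\dots,p_{l-1}$ followed by $\sigma$. We can follow $p$ to $i$, go back along $\sigma$ to its first site, and then traverse $\sigma$. So its service cost is at most $c_{pj}+2(c_{pj}-L_l)$.

If $p$ is also affordable at level $l$, this path and the radius $r$ from (5) form a $\delta^{-2}$-plan, since $p_1,\dots,p_{l-1}$ cost at most $G_p(r)$. Its value is at most

$$2(L_{l-1}+\delta a_l)+3c_{pj}-2L_l\ \le\ 3v_j-2(1-\delta)a_l.\tag{6}$$

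To state the guarantee, let $\Delta\ge1$ be the largest ratio between the opening costs of two sites on the same level, and put

$$\Lambda=\big\lceil\log_2\min\{4k,\,2\Delta\}\big\rceil.$$

**Theorem 7** *The algorithm* Random Tail *runs in polynomial time, and its expected cost is at most*

$$(\kappa\Lambda+\delta^{-2}+4)\,\bar F+\Big(3-\frac{2(1-\delta)^3}k\Big)\bar C.$$

*Proof:* There are polynomially many tails and tickets, and (5) compares two step functions with polynomially many steps. This gives the running time.

Every ticket $(i,b)$ has $f_i\le b<4kf_i$. Also, the costs of any two tails differ by a factor of at most $\Delta$. So each site occurs in at most $\Lambda$ tickets. Each ticket $(i,b)$ contributes at most $\kappa f_iy_i$ to the expected cost of step 3. Together with step 4, the expected opening cost is at most $(\kappa\Lambda+\delta^{-2})\bar F$.

Now fix a client $j$, and write $x(Q)=\sum_{p\in Q}x_{pj}$ for a set $Q$ of its paths. We first show that little length is lost by insisting on affordability. By (3), $\sum_px_{pj}G_p(r)\le M_j(r)$ for each $r$. So the paths with $G_p(r)>\delta^{-2}M_j(r)$ have total weight at most $\delta^2$. We integrate this bound over $r\in[0,v_j]$. For a fixed path, the intervals in (5) have disjoint interiors and lie in $[0,v_j]$. Hence

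$$\sum_px_{pj}\sum_{l:\ p\text{ not affordable at }l}a_l\ \le\ \delta v_j.\tag{7}$$

Next fix $l$. The sites that occur in the tickets of a tail $\tau$ have total cost at least $f(\tau)/2>b/4$. By (3), the sum of $f_iy_i/b$ over the distinct tickets of the paths in $Q$ is therefore at least $x(Q)/4$. It follows that some path in $Q$ is hit with probability at least

$$1-e^{-\kappa x(Q)/4}\ \ge\ 1-\delta^{x(Q)}\ \ge\ (1-\delta)\,x(Q).$$

Apply this to the set $Q$ of paths that are affordable at level $l$ and have $a_l>t$, and integrate over $t\ge0$. The largest $a_l$ among the affordable paths that are hit, taken as 0 if there are none, then has expectation at least

$$(1-\delta)\sum_{p\text{ affordable at }l}x_{pj}\,a_l.$$

We average over $l$, and use (6), (7), and $\sum_la_l=c_{pj}$. The expected service cost of $j$ is at most

$$3v_j-\frac{2(1-\delta)^2}k\Big(\sum_pc_{pj}x_{pj}-\delta v_j\Big).$$

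Since $\sum_jv_j=\bar F+\bar C$, the sum over all clients is at most $(3+2\delta)\bar F+(3-2(1-\delta)^3/k)\bar C$. ■

Let $\delta\to0$, and compare with Theorem 4(b). For each $k$, we find that $3-2/k$ is the infimum of the numbers $\rho$ for which some constant $K$ makes $z_{IP}\le K\bar F+\rho\,\bar C$ hold in every $k$-level instance.

**Combining the procedures.** We now run *Random Tail*, with $\delta=1/4$, with probability $\lambda=1/(20\Lambda+61)$. Otherwise we run *Two Radii*.

**Theorem 8** *The combined algorithm has expected cost at most*

$$\Big(3-\frac1{25(\Lambda+3)k}\Big)z_{LP}.$$

*Consequently,*

$$3-\frac2k<g_k\le3-\frac1{25k(\lceil\log_2k\rceil+5)}\qquad\text{and}\qquad3-\frac2k<g_k^{=}\le3-\frac1{100k}.$$

*Proof:* For $\delta=1/4$ we have $\kappa=6$, and Theorem 7 gives the bound $(6\Lambda+20)\bar F+(3-\frac{27}{32k})\bar C$. In the mixture, the coefficient of $\bar F$ is $2.7+\lambda(6\Lambda+17.3)=3-\lambda$. The coefficient of $\bar C$ is $3-27\lambda/(32k)$. Since $27\lambda/32\ge1/(25(\Lambda+3))$, the first claim follows.

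We always have $\Lambda\le\lceil\log_2k\rceil+2$, and $\Lambda=1$ for level-uniform instances. The lower bounds are Theorem 4(a). ■

## 5 Two levels with level-uniform costs

In this case the lower bound is exact. We use the following lemma, which adapts the greedy algorithm of Mettu & Plaxton [11] to sites that carry an additional charge $h(i)$ per client.

**Lemma 9** *Let $I$ be a nonempty set of sites with radii $r_i\ge0$, and let $h$ satisfy $|h(i)-h(i')|\le d(i,i')$ on $I$. Then there is a nonempty set $S\subseteq I$ such that, for every client $j$ and every $i\in I$,*

$$\min_{u\in S}\big(d(j,u)+h(u)\big)+2\sum_{u\in S}\big(r_u-d(j,u)\big)^+\ \le\ d(j,i)+2r_i+h(i).\tag{8}$$

*Proof:* Scan the sites in nondecreasing order of $r_i+h(i)$. Add $i$ to $S$ unless some $i'\in S$ already satisfies

$$d(i,i')+h(i')\le2r_i+h(i).\tag{9}$$

Once $i$ has been scanned, (9) holds for some $i'\in S$, possibly $i$ itself.

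The sum in (8) has at most one positive term. Indeed, if $u'$ was added before $u$ and both terms were positive, then $d(u,u')+h(u')<r_u+r_{u'}+h(u')\le2r_u+h(u)$, and $u$ would not have been added.

If there is no positive term, then (8) follows from (9). Otherwise let $u$ give the positive term. The left-hand side of (8) is at most $2r_u+h(u)-d(j,u)$, so it suffices to show that

$$2r_u+h(u)\le d(u,i)+2r_i+h(i).$$

If $i$ was scanned before $u$, this holds because the site $i'$ of (9) did not keep $u$ out of $S$. If not, add $-h(u)\le d(u,i)-h(i)$ to twice the inequality $r_u+h(u)\le r_i+h(i)$. ■

**Theorem 10** *The duality gap for level-uniform instances with two levels is $g_2^{=}=\gamma_2=2.1200\ldots$, the root of $\gamma=2+e^{-\gamma}$.*

*Proof:* Write $\gamma=\gamma_2$. By Theorem 4, we need only show that $z_{IP}\le\gamma z_{LP}$. Let $(x,y)$ be optimal. For $l=1,2$, let $f^{(l)}$ be the opening cost on level $l$, and let $N_l=\sum_{i\in F^l}y_i$.

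Suppose first that $N_1\le2N_2$. Pair each site of $F^1$ with a nearest site of $F^2$, and regard each pair as one facility of cost $f^{(1)}+f^{(2)}$. This is a metric 1-level instance, since the second leg can be represented by a pendant edge. The level-1 part of $(x,y)$ is a fractional solution to it, with opening cost at most $2\bar F$ and service cost at most $\bar C$.

A metric 1-level instance with a fractional solution of opening cost $F'$ and service cost $C'$ has an integer solution of cost at most $F'+2C'$; see [9], or [8, Theorem 4.1] for a stronger bound. Hence $z_{IP}\le2z_{LP}$ in this case.

Now suppose that $N_1>2N_2$. For $i\in F^1$, define $r_i$ by $2\sum_j(r_i-d(j,i))^+=f^{(1)}$. Put

$$\hat c_{pj}=c_{pj}+\tfrac12\big(r_{p_1}-d(j,p_1)\big)^+.$$

By (3),

$$\sum_j\sum_p\hat c_{pj}x_{pj}\le\bar C+\tfrac14f^{(1)}N_1.\tag{10}$$

We round level 2 by the method of Chudak & Shmoys [6], scaled by $\gamma$ as in Byrka & Aardal [3]. Let $V_j(t)$ be the total weight of the paths of $j$ with $\hat c_{pj}\le t$. Let $R_j$ be the least $t$ with $V_j(t)\ge1/\gamma$, and call a path of $j$ *close* if $\hat c_{pj}\le R_j$.

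Scan the clients in nondecreasing order of $R_j$. Make $j$ a center if its close paths share no level-2 site with those of an earlier center. Independently, each center $j$ opens one close path, choosing $p$ with probability $x_{pj}/V_j(R_j)\le\gamma x_{pj}$. By the triangle inequality, every client $j$ can use one of these paths at cost at most $3R_j$.

Let $z_i\le\gamma y_i$ be the probability that a center opens $i\in F^2$. We also open each $i\in F^2$ independently with probability $1-e^{-(\gamma y_i-z_i)}$. The number of centers is $\sum_{i\in F^2}z_i\le\gamma N_2$, and the expected number of open level-2 sites is at most $\gamma N_2$.

Since $1-z\le e^{-z}$, a set $A\subseteq F^2$ contains no open site with probability at most $\exp(-\gamma\sum_{i\in A}y_i)$. Let $m_j$ be the least $\hat c_{pj}$ among the paths of $j$ whose level-2 site is open, or $\infty$ if there is none. Then (3) gives

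$$\Pr[m_j>t]\le e^{-\gamma V_j(t)}.\tag{11}$$

We complete the solution in one of two ways, each with probability $1/2$. To describe them, let $p$ be the path that attains $m_j$, if there is one, and put $a=d(j,p_1)$ and $b=d(p_1,p_2)$.

- In the first, we open a nearest level-1 site for each open level-2 site. Client $j$ then pays at most $a+3b$, and also at most $3R_j$.
- In the second, we open the set $S$ of Lemma 9. Here $I=F^1$, the function $h$ is the distance to the nearest open level-2 site, and $r_i$ is replaced by 0 for the sites opened by centers. We charge each client the left-hand side of (8), which pays for all service and for the newly opened sites. Taking $i=p_1$, the charge of $j$ is at most $3a+b+2(r_{p_1}-a)^+$. Taking for $i$ the level-1 site opened by its center, the charge is at most $3R_j$.

On average over the two ways, client $j$ pays at most $\min\{2m_j,3R_j\}$. By (11), the expectation of this minimum is at most $\int_0^{3R_j/2}2e^{-\gamma V_j(t)}\,dt$. We use the inequalities

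$$2e^{-\gamma V}\le\gamma(1-V)-e^{-\gamma}\quad(0\le V\le1/\gamma),$$

$$2e^{-\gamma V}\le\gamma(1-V)+2e^{-\gamma}\quad(0\le V\le1).$$

By convexity it suffices to check them at the endpoints, where they follow from $\gamma=2+e^{-\gamma}$ and $2/e<1$. Apply the first for $t<R_j$, and the second for $R_j\le t\le3R_j/2$. The terms in $e^{-\gamma}$ cancel, and the integral is at most

$$\gamma\int_0^\infty(1-V_j(t))\,dt=\gamma\sum_p\hat c_{pj}x_{pj}.$$

It remains to add the level-2 sites, the level-1 sites opened by centers, and those opened in the first completion. By (10) and $N_2<N_1/2$, the expected total cost is at most

$$\gamma f^{(2)}N_2+\tfrac32\gamma f^{(1)}N_2+\gamma\big(\bar C+\tfrac14f^{(1)}N_1\big)\ \le\ \gamma z_{LP}.\qquad■$$

## 6 Discussion

The main question that remains is whether $g_k^{=}=\gamma_k$ for $k\ge3$, as it is for $k=1$ and $k=2$. For arbitrary opening costs, we do not know whether $g_2=\gamma_2$, nor whether the logarithm in Theorem 8 is needed. It enters only because one site may lie on tails of many different costs.

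The lower bound cannot be removed by strengthening the relaxation one client at a time. Suppose that a client draws its path as in Lemma 2 and opens it, and that we open with probability $\pi$ each site that lies on none of its paths. Then every site is open with probability exactly $\pi$. So our fractional solution satisfies every valid inequality that involves only $y$ and the assignment variables of a single client. To improve on $\gamma_k$, a relaxation must couple the routes of different clients, as that of Byrka & Rybicki [5] does. It would be useful to know how much can be gained in this way while keeping the running time polynomial in $k$.
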